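# Convergence analysis of an infeasible quasi-Newton bundle method for convex programming without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize $f(x)$ subject to $c(x)\le 0$, where $f$ and $c$ are finite convex functions on $\mathbb R^n$ given by an exact first-order oracle. We construct an infeasible quasi-Newton bundle method based on the improvement function. Its analysis needs no constraint qualification, no boundedness assumption on the problem, and no bounds on the positive definite quasi-Newton matrices. Every cluster point of the iterates is optimal. Whenever a solution exists, the solution nearest to the starting point is a cluster point. The whole sequence converges to it if the sensitivity of the optimal value to constraint violation obeys a modulus fixed in advance. One choice of parameters covers all solvable problems that have a Lagrange multiplier or subanalytic data. For $n\ge3$ these results are sharp: a family of moduli can be handled by some deterministic or randomized first-order method if and only if it can be handled by ours, and no method makes the iterates, or even the objective values, converge to the optimum on all solvable problems. For $n\le2$, a separate grid-based method does converge on all solvable problems.

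**Keywords** Nonsmooth optimization, convex constraint, improvement function, bundle method, quasi-Newton direction, constraint qualification

## 1 Introduction

Nonsmooth constraints often arise from ranking objectives. Suppose that a firm with production plan $x$ pays a convex tax $T(x)$, whose least possible value is $T_{\min}$. Among the plans with the least tax, the firm wants one of lowest operating cost $f(x)$. This gives the constraint $T(x)-T_{\min}\le0$, which no plan satisfies strictly. The general form of the problem is

$$\text{minimize } f(x)\quad\text{s.t.}\quad c(x)\le0, \tag{1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex. At any point, an oracle returns the exact values of $f$ and $c$ and one subgradient of each. The example shows that the Slater condition can fail for structural reasons. Problem (1) may then have solutions but no Lagrange multiplier, and it may have a duality gap.

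Under the Slater condition, Sagastizábal and Solodov [13] proved convergence of an infeasible bundle method that uses the improvement function

$$y\mapsto\max\{f(y)-f(x),\,c(y)\}$$

in place of a penalty. Shen, Guo and Pang [14] combined this idea with the quasi-Newton bundle method of Mifflin, Sun and Qi [8]. Their main result [14, Theorem 4.2] states that every cluster point of the iterates is optimal. It assumes the Slater condition, lower bounds on $f$ and $c$, and uniform bounds on the quasi-Newton matrices and their inverses.

Other methods avoid the Slater condition under different assumptions. Level methods [5, 6] work on a compact set. The hierarchical methods of Cabot [2] and Solodov [15] approach the solution set when that set is bounded. The proximal method of multipliers [11] converges when a Karush–Kuhn–Tucker point exists, and splitting methods have been analyzed without multipliers under strong duality [12]. Tikhonov regularization finds the nearest solution under a Hölder bound on what constraint violation can gain [17]. Recent work on bundle-level methods [4, 7] estimates the cost of finding nearly feasible, nearly optimal points. On the negative side, [18] shows that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem in a prescribed number of steps. That result does not exclude convergence in the limit.

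In this paper we remove all three assumptions of [14, Theorem 4.2], strengthen its conclusion, and determine how far such a theorem can go.

- For arbitrary finite convex $f$ and $c$, every cluster point of our iterates is optimal, and a cluster point exists if and only if (1) has a solution. The solution nearest to the starting point is then a cluster point (Theorem 4.2).
- Every solvable problem has a sensitivity function, defined in (9). For any prescribed modulus, suitable tolerances make the whole sequence converge on all problems whose sensitivity is of at most that order (Theorem 4.2).
- For $n\ge3$, no first-order method covers a family of moduli that ours cannot cover (Theorem 5.1). No method has objective values converging to the optimal value on all solvable problems (Theorem 5.2). The restriction $n\ge3$ is necessary (Theorem 5.3).

To our knowledge, the first and third results are new. The second uses the classical coupling of a Tikhonov term with a faster-vanishing constraint tolerance [17]. Following the line search by a proximal step, which removes the need for matrix bounds, is an idea from [3, 16]. The negative results are in the tradition of the resisting oracles of [9]. Our algorithm differs from that of [14] in its line search and outer loop, and Note 1 explains why the line search has to change. We claim no rate of convergence.

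Section 2 describes the bundle approximation, and Section 3 states the algorithm. Section 4 proves global convergence, Section 5 proves that the results are sharp, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^{\mathrm T}Mv$, and $t^+=\max\{t,0\}$. The feasible set, solution set and optimal value of (1) are $F$, $S$ and $f^*$. The starting point $x^0$ is fixed, and $U_j$ is the closed ball of radius $j$ about it. If $S\ne\emptyset$, then $x^*$ is the point of $S$ nearest to $x^0$, and $r^*=\|x^*-x^0\|$.

## 2 Bundle method

Let $\varphi,\psi:\mathbb R^n\to\mathbb R$ be convex. In the algorithm they will be perturbations of $f$ and $c$. For a symmetric positive definite matrix $M$, define

$$h_x(y)=\max\{\varphi(y)-\varphi(x),\,\psi(y)\},\qquad H_x(u)=\min_y\Big\{h_x(y)+\tfrac12\|y-u\|_M^2\Big\}. \tag{2}$$

Then $h_x(x)=\psi(x)^+$. For fixed $x$, the Moreau–Yosida regularization $H_x$ is finite and convex, hence continuous.

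The *bundle loop for $h_x$ at $u$* starts with $y^1=u$. Given $y^1,\dots,y^i$ and subgradients $g^l\in\partial h_x(y^l)$, it forms

$$\check h(y)=\max_{l\le i}\{h_x(y^l)+(g^l)^{\mathrm T}(y-y^l)\}.$$

It computes the minimizer $a$ and the minimum value $\check H$ of $\check h+\frac12\|\cdot-u\|_M^2$, and sets

$$\hat H=h_x(a)+\tfrac12\|a-u\|_M^2,\qquad \tilde G=M(u-a),\qquad y^{i+1}=a.$$

The following fact is standard.

**Lemma 2.1** *At every pass, $\check H\le H_x(u)\le\hat H$. Moreover, $\hat H-\check H\to0$ as $i\to\infty$.*

*Proof* The inequalities follow from $\check h\le h_x$ and (2). Since

$$h_x(u)+(g^1)^{\mathrm T}(a-u)+\tfrac12\|a-u\|_M^2\le\check H\le h_x(u),$$

the points $y^i$ lie in a ball. Let $L$ bound the subgradients of $h_x$ on this ball. For every $l\le i$,

$$\hat H-\check H=h_x(y^{i+1})-\check h(y^{i+1})\le2L\|y^{i+1}-y^l\|.$$

A bounded sequence satisfies $\min_{l\le i}\|y^{i+1}-y^l\|\to0$, which proves the claim. □

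The next lemma converts a small predicted decrease into an optimality estimate. It involves no multiplier.

**Lemma 2.2** *Let $0<\varepsilon\le1$, $\psi(w)\le-\varepsilon$ and $D\ge\max\{1,\|w-x\|_M\}$. If $h_x(x)-H_x(x)<\varepsilon^2/(2D^2)$, then*

$$\varphi(x)+\frac{D^2}{\varepsilon}\,\psi(x)^+<\varphi(w)+\varepsilon. \tag{3}$$

*Proof* Put $t=\varepsilon/D^2\in(0,1]$ and $y=x+t(w-x)$. If (3) fails, convexity gives

$$\varphi(y)-\varphi(x)\le t\big(\varphi(w)-\varphi(x)\big)\le\psi(x)^+-t\varepsilon.$$

Also $\psi(y)\le(1-t)\psi(x)-t\varepsilon\le\psi(x)^+-t\varepsilon$. Therefore

$$H_x(x)\le h_x(x)-t\varepsilon+\tfrac12t^2D^2=h_x(x)-\frac{\varepsilon^2}{2D^2},$$

contrary to the hypothesis. □

**Note 1** The line search in [14] uses the diagonal function $\Phi(x)=H_x(x)$, with $\varphi=f$ and $\psi=c$, and treats it as convex and minimized at the solutions. This fails in general. Take $n=1$, $M=1$, $f(x)=|x|$ and $c(x)=|x|-10$. Then

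$$\Phi(x)=\begin{cases}x^2/2-|x|,&|x|\le1,\\ -1/2,&1\le|x|\le10,\\ |x|-21/2,&|x|\ge10.\end{cases}$$

In the notation of [14], inequality (16) there gives $\Phi(x^k)\le\Phi(x^0)+2C\sum_i\delta_i$. If $x^0=5$ and $2C\sum_i\delta_i<1/8$, every iterate satisfies $1/2<|x^k|<11$. Thus that algorithm either fails to complete a line search or has only nonoptimal cluster points. We therefore keep the subscript of $H_x$ fixed during each line search.

## 3 Specific algorithm

The algorithm runs in stages $k=1,2,\dots$. Each stage has a tolerance $\varepsilon_k$ and a *level* $j_k$. Level $j$ uses the regularized objective

$$f_j(y)=f(y)+\frac1j\|y-x^0\|^2.$$

The tolerances are called *admissible* if $0<\varepsilon_k\le1$ and $k\varepsilon_k\to0$.

**Algorithm 3.1** Infeasible quasi-Newton bundle method without constraint qualification.

**Step 1** (Initial step) Choose $\sigma,\rho\in(0,1)$, symmetric positive definite matrices $M$ and $B$, and admissible tolerances. Choose positive integers $j_k\le k$ taking every value infinitely often, for example $1,1,2,1,2,3,\dots$. Set the *records* $R_j=j$ for all $j$, and put $k=1$, $\nu=0$.

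**Step 2** (Start stage $k$) Put $j=j_k$ and

$$\varphi=f_j,\qquad \psi(y)=\max\{c(y),\,\|y-x^0\|-j\}-\varepsilon_k,$$

$$D_k=\sqrt{1+4k^2\|M\|},\qquad \eta_k=\frac{\varepsilon_k^2}{4D_k^2}.$$

Choose any $x\in U_j$.

**Step 3** (Compute the search direction) Run the bundle loop for $h_x$ at $u=x$. After each pass compute $\delta=h_x(x)-\check H$. If $\delta\le\eta_k$, go to Step 6. Otherwise, if $\hat H-\check H\le\delta/2$, leave the loop and set $G=\tilde G$, $s=-B^{-1}G$.

**Step 4** (Line search) For $\tau=1,\rho,\rho^2,\dots$, run the bundle loop for the same $h_x$ at $u=x+\tau s$ until $\hat H-\check H\le\delta/8$. Stop at the first $\tau$ for which

$$\hat H\le h_x(x)-\frac\delta4+\sigma\tau\,s^{\mathrm T}G. \tag{4}$$

**Step 5** (Correct the quasi-Newton matrix) Replace $B$ by any symmetric positive definite matrix. Replace $x$ by the last point $a$ of Step 4, and go to Step 3.

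**Step 6** (Acceptance test) Put $z^k=x$. If

$$c(z^k)\le2\varepsilon_k\quad\text{and}\quad\|z^k-x^0\|\le R_j-\frac1j, \tag{5}$$

increase $\nu$ by one and set $x^\nu=z^k$, $R_j=\|z^k-x^0\|$. In either case, increase $k$ by one and go to Step 2.

The *iterates* are the accepted points $x^1,x^2,\dots$. They may all be infeasible for (1).

**Note 2** A natural choice in Step 5 is the BFGS update with $\Delta x=\tau s$ and $\Delta y=\tilde G-G$, applied whenever $\Delta x^{\mathrm T}\Delta y>0$. Both vectors $\tilde G$ and $G$ approximate gradients of the same convex function $H_x$. The matrix need never be reset, even between stages.

**Note 3** The tolerance needed at a given level depends on the problem and is unknown. The algorithm therefore returns to every level infinitely often, with tolerances tending to zero. Test (5) admits at most $j^2$ iterates of level $j$, so the bias of a fixed Tikhonov term cannot create a false cluster point. It still admits enough iterates to keep a subsequence near $x^*$.

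## 4 Global convergence analysis

We first show that the algorithm is well defined.

**Theorem 4.1** *Every stage ends after finitely many oracle calls. Within a stage, $\psi(x)^+$ does not increase.*

*Proof* By Lemma 2.1, each bundle loop in Steps 3 and 4 is finite. On entering Step 4 we have $\delta>\eta_k$ and $H_x(x)\le h_x(x)-\delta/2$. The value computed at $x+\tau s$ satisfies $\hat H\le H_x(x+\tau s)+\delta/8$. As $\tau\to0$, this bound tends to a number at most $h_x(x)-3\delta/8$. Hence (4) holds for all small $\tau$.

Since $s^{\mathrm T}G\le0$, the new point satisfies

$$h_x(a)\le\psi(x)^+-\eta_k/4.$$

If $\psi(x)>0$, this gives $\psi(a)\le\psi(x)-\eta_k/4$. If $\psi(x)\le0$, it gives $\psi(a)<0$ and $\varphi(a)\le\varphi(x)-\eta_k/4$. So the first case occurs finitely often, and afterwards only the second occurs. The function $\varphi=f_j$ is bounded below, because $f$ has an affine minorant. Thus the second case also occurs finitely often. □

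**Lemma 4.1** *Fix $j$ and $w\in F\cap U_j$, and consider the stages $k$ with $j_k=j$. The points $z^k$ are bounded. The inequalities*

$$c(z^k)\le2\varepsilon_k,\qquad f_j(z^k)\le f_j(w)+\varepsilon_k \tag{6}$$

*hold whenever $z^k$ is accepted. They also hold for all sufficiently large such $k$.*

*Proof* We have $\psi(w)\le-\varepsilon_k$. At the end of the stage, $h_x(x)-H_x(x)\le\delta\le\eta_k$ with $x=z^k$. If $\|z^k-w\|\le2k$, Lemma 2.2 therefore gives

$$f_j(z^k)+\frac{D_k^2}{\varepsilon_k}\psi(z^k)^+<f_j(w)+\varepsilon_k. \tag{7}$$

An accepted point lies in $U_j$, so $\|z^k-w\|\le2j\le2k$. Then (5) and (7) give (6).

In general, Theorem 4.1 gives $\psi(z^k)\le K_j:=\max_{U_j}c^+$. Hence $\|z^k-x^0\|\le j+1+K_j$. It follows that (7) holds for all large $k$, and then

$$\psi(z^k)^+\le\varepsilon_k\,\frac{f_j(w)+1-\min f_j}{D_k^2}.$$

The right side is at most $\varepsilon_k$ for large $k$. Since $c\le\psi+\varepsilon_k$, we obtain (6). □

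Suppose that $S\neq\emptyset$. As $S$ is closed and convex, its nearest point to $x^0$ is unique. Consequently, for any sequence $v^i$,

$$\limsup c(v^i)\le0,\quad\limsup f(v^i)\le f^*,\quad\limsup\|v^i-x^0\|\le r^*\quad\Longrightarrow\quad v^i\to x^*. \tag{8}$$

For a solvable problem $P$ of the form (1), define its *sensitivity function* by

$$\omega_P(\varepsilon)=\max\{f^*-f(y):\ c(y)\le\varepsilon,\ \|y-x^*\|\le1\},\qquad\varepsilon\ge0. \tag{9}$$

It is nonnegative and nondecreasing, and it is concave because $f$ and $c$ are convex. By compactness, $\omega_P(\varepsilon)\to\omega_P(0)=0$ as $\varepsilon\to0$.

We can now state the main convergence theorem. A finite sequence is regarded as having no cluster point.

**Theorem 4.2** *Let $f,c:\mathbb R^n\to\mathbb R$ be convex. Run Algorithm 3.1 with admissible tolerances and arbitrary symmetric positive definite matrices $B$.*

(i) *Every cluster point of $\{x^\nu\}$ solves Problem (1).*

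(ii) *If $S\ne\emptyset$, then $\{x^\nu\}$ is infinite and $x^*$ is a cluster point. More precisely, for every large $j$ there is a last iterate $u^j$ of level $j$, and $u^j\to x^*$.*

(iii) *If $S$ is nonempty and bounded, then $\{x^\nu\}$ is bounded and $\operatorname{dist}(x^\nu,S)\to0$.*

(iv) *If $S\ne\emptyset$ and $k\,\omega_P(\varepsilon_k)\to0$, then $x^\nu\to x^*$.*

*Proof* (i) Assume that the sequence is infinite. Each acceptance at level $j$ lowers $R_j\in[0,j]$ by at least $1/j$. So the level $j$ and the stage $k$ of $x^\nu$ both tend to infinity with $\nu$.

Any $w\in F$ eventually lies in $U_j$. Lemma 4.1 then gives

$$f(x^\nu)\le f(w)+\|w-x^0\|^2/j+\varepsilon_k.$$

Together with (5), this yields

$$\limsup c(x^\nu)\le0,\qquad\limsup f(x^\nu)\le f(w)\quad\text{for all }w\in F. \tag{10}$$

Thus every cluster point is feasible and optimal.

(ii) Fix $j>r^*+1$ and apply Lemma 4.1 with $w=x^*$. The points $z^k$ of level $j$ are bounded, and each of their cluster points $\bar z$ is feasible with $f_j(\bar z)\le f_j(x^*)$. Since $f(\bar z)\ge f^*$, we get $\|\bar z-x^0\|\le r^*$. Hence

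$$\limsup_{k\to\infty,\ j_k=j}\|z^k-x^0\|\le r^*.$$

The record $R_j$ changes finitely often. Let $\bar R_j$ be its final value. For large $k$, the point $z^k$ is rejected although $c(z^k)\le2\varepsilon_k$. So $\|z^k-x^0\|>\bar R_j-1/j$, and therefore

$$\bar R_j\le r^*+1/j<j.$$

In particular, level $j$ has produced an iterate, and its last one satisfies $\|u^j-x^0\|=\bar R_j\le r^*+1/j$. Now (10) and (8) give $u^j\to x^*$.

(iii) The convex function $\max\{f-f^*,c\}$ has the nonempty bounded set $S$ as its zero sublevel set. All its sublevel sets are therefore bounded [10, Corollary 8.7.1]. By (10), the iterates are bounded, and (i) gives the claim.

(iv) Let $x^\nu$ have level $j\ge r^*$ and stage $k$. Let $v^\nu$ be the point of the segment $[x^*,x^\nu]$ at distance $\min\{1,\|x^\nu-x^*\|\}$ from $x^*$. By (6) and convexity,

$$c(v^\nu)\le2\varepsilon_k,\qquad f(v^\nu)+\frac1j\|v^\nu-x^0\|^2\le f^*+\frac{(r^*)^2}j+\varepsilon_k.$$

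By (9) and concavity, $f(v^\nu)\ge f^*-2\omega_P(\varepsilon_k)$. Since $j\le k$,

$$\|v^\nu-x^0\|^2\le(r^*)^2+k\varepsilon_k+2k\,\omega_P(\varepsilon_k).$$

Hence (8) gives $v^\nu\to x^*$. In particular $v^\nu=x^\nu$ for large $\nu$. □

**Corollary 4.1** *Let $S\ne\emptyset$. Then $x^\nu\to x^*$ in each of the following cases:*

(i) *there is $\lambda\ge0$ with $f+\lambda c\ge f^*$ on $\mathbb R^n$, as holds under the Slater condition;*

(ii) *$f$ and $c$ are subanalytic, for example semialgebraic, and $\varepsilon_k=2^{-k}$.*

*Proof* In case (i), $\omega_P(\varepsilon)\le\lambda\varepsilon$. For case (ii) we use the Łojasiewicz inequality [1, Theorem 6.4]: if $p,q$ are continuous subanalytic functions on a compact subanalytic set and $q^{-1}(0)\subseteq p^{-1}(0)$, then $|p|\le K|q|^\gamma$ for some $K,\gamma>0$. Apply it to $p=(f^*-f)^+$ and $q=c^+$ on the unit ball about $x^*$. This gives $\omega_P(\varepsilon)\le K\varepsilon^\gamma$. In both cases Theorem 4.2(iv) applies. □

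**Note 4** Case (ii) includes problems with a duality gap. In $\mathbb R^2$, take $f(x)=\max\{x_2,-1\}$ and $c(x)=\|x\|-x_1$. Then $S$ is a ray and $f^*=0$, whereas $\inf(f+\lambda c)=-1$ for every $\lambda\ge0$.

## 5 Sharpness of the convergence results

This section shows that the extra hypotheses in parts (iii) and (iv) of Theorem 4.2 cannot be removed by a better algorithm when $n\ge3$.

A *method* is any rule that uses a random seed and the first $t$ oracle answers to choose an output $x(t)$ and the next query $y^{t+1}$. Its computations are unrestricted. We require only that, on each problem, outputs and queries be measurable functions of the seed. The oracle returns the subgradients of least norm, so its answer at $y$ depends only on $f$ and $c$ near $y$.

A method is *convergent on $P$* if $x(t)$ converges to a solution of $P$ with probability one. Once its free choices are fixed, Algorithm 3.1 is a deterministic method whose output is the latest iterate.

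A *modulus* is a nonzero, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$. Let $\mathcal P(\omega)$ be the class of solvable problems with $\omega_P(\varepsilon)=O(\omega(\varepsilon))$ as $\varepsilon\to0$. Every solvable problem belongs to such a class. Since $\omega(\varepsilon)/\varepsilon$ is positive and nonincreasing, each class contains all solvable problems with $\omega_P(\varepsilon)=O(\varepsilon)$.

The counterexamples have the objective $f(y)=y_2$, where subscripts on points denote coordinates. Let $\mathcal Q$ be the countable set of maxima of finitely many affine functions with rational coefficients. The following lemma confines the feasible set to a hyperplane that the method never hits. Further constraints can then be added without being noticed for a long time.

**Lemma 5.1** *Let $n\ge3$ and $f(y)=y_2$, and fix a method. There are $\zeta\in(0,1)$ and a convex function $c_0:\mathbb R^n\to[0,\infty)$, vanishing exactly where $y_3=\zeta$, with the following property.*

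*Let $q\in\mathcal Q$, $T\ge1$ and $p>0$. For all sufficiently small $\theta>0$ there is a set of seeds, of probability at least $1-p$, on which $x(T)$ is the same for the constraint functions*

$$c=\max\{c_0,q\}\qquad\text{and}\qquad\max\{c,r\},$$

*whenever $r$ is convex and $r(y)\le2\theta(1+\|y\|)$ for all $y$.*

*Proof* For $q\in\mathcal Q$ and $t\ge1$, let $Y_{q,t}$ be the third coordinate of the $t$-th query when the constraint function is $q$. These countably many random variables have countably many atoms in all. Choose $\zeta\in(0,1)$ that is not one of them. Choose rationals $\alpha_l\uparrow\zeta$ and $\beta_l\downarrow\zeta$ in $[0,1]$, and put

$$c_0(y)=\sup_{l\ge1}2^{-l}\max\{\alpha_l-y_3,\ y_3-\beta_l\}.$$

This function is finite, convex and nonnegative, and it vanishes exactly where $y_3=\zeta$.

Fix $q$. Let $c^{(l)}\in\mathcal Q$ be obtained from $c=\max\{c_0,q\}$ by keeping the first $l$ terms of the supremum. The discarded terms are at most $2^{-l}(1+|y_3|)$. So near any point with $y_3\ne\zeta$ we have $c=c^{(l)}$ for all large $l$.

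Suppose that, in the run on $c$, query $t$ is the first with third coordinate $\zeta$. For large $l$, the run on $c^{(l)}$ with the same seed receives the same first $t-1$ answers. Hence $Y_{c^{(l)},t}=\zeta$. The union of these events over $l$ and $t$ has probability zero. Thus, almost surely, $c_0(y^t)>0$ for all $t$ in the run on $c$.

For small $\theta$, with probability at least $1-p$,

$$c_0(y^t)>2\theta(1+\|y^t\|),\qquad t=1,\dots,T.$$

On this event, $\max\{c,r\}=c$ near each of these queries. By induction on $t$, the two runs receive the same first $T$ answers. □

**Theorem 5.1** *Let $n\ge3$, and let $\Omega$ be a nonempty set of moduli. The following are equivalent.*

(i) *Some method is convergent on every problem in $\bigcup_{\omega\in\Omega}\mathcal P(\omega)$ that has a linear objective and a compact feasible set.*

(ii) *There is a modulus $\bar\omega$ such that $\omega=O(\bar\omega)$ at $0$ for every $\omega\in\Omega$.*

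(iii) *For some admissible tolerances, Algorithm 3.1 is convergent on every problem in $\bigcup_{\omega\in\Omega}\mathcal P(\omega)$.*

*In particular, no method is convergent on all problems with a linear objective and a nonempty compact feasible set.*

*Proof* If (ii) holds, choose $\varepsilon_k\le k^{-2}$ with $\bar\omega(\varepsilon_k)\le k^{-2}$. Theorem 4.2(iv) gives (iii). Clearly (iii) implies (i). Assume (i), and take $c_0$ and $\zeta$ from Lemma 5.1 for the method in (i).

*A family of problems.* Put $b_i=4^{-i}$. We will choose positive rationals $1=\theta_0\ge\theta_1\ge\cdots$. Given a finite or infinite sequence $I=(i_1<i_2<\cdots)$ of positive integers, put $i_0=0$. Let $P_I$ be the problem with $f(y)=y_2$ and

$$c_I(y)=\max\Big\{c_0(y),\ \|y\|_\infty-1,\ \sup_l\theta_{i_{l-1}}\big[-y_2-b_{i_l}\big(2+(-1)^ly_1\big)\big]\Big\}.$$

Its feasible set is given by $y_3=\zeta$, $\|y\|_\infty\le1$ and

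$$y_2\ge-b_{i_l}\big(2+(-1)^ly_1\big)\quad\text{for all }l.$$

The right side lies in $[-3b_{i_l},-b_{i_l}]$, and $3b_{i_{l+1}}<b_{i_l}$. So each of these bounds implies the earlier ones. If $I$ has $m$ terms, then $f^*=-3b_{i_m}$ and every solution has $y_1=(-1)^m$. If $I$ is infinite, then $f^*=0$.

If $c_I(y)\le\varepsilon\le1$, then $|y_1|\le1+\varepsilon$, and therefore

$$-y_2\le(3+\varepsilon)b_{i_l}+\frac{\varepsilon}{\theta_{i_{l-1}}}\quad\text{for all }l. \tag{11}$$

For finite $I$, taking $l=m$ gives $\omega_{P_I}(\varepsilon)=O(\varepsilon)$. By (i), the method is convergent on $P_I$.

*Choice of the weights.* Suppose that $\theta_0,\dots,\theta_{i-1}$ have been chosen. There are finitely many sequences $I$ ending with $i$, and their problems are already defined. Choose $T_i\ge i$ such that, on each of them,

$$(-1)^mx_1(T_i)\ge\tfrac12 \tag{12}$$

with probability at least $1-2^{-i}$, where $m$ is the length of $I$. Then choose a positive rational $\theta_i\le\theta_{i-1}$ for which Lemma 5.1 applies to each of these problems, with $T=T_i$ and $p=2^{-i}$.

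*Divergence for infinite $I$.* The terms of $c_I$ with $l>m$ are at most $2\theta_{i_m}(1+\|y\|)$. By Lemma 5.1, inequality (12) with $i=i_m$ holds on $P_I$ with probability at least $1-2^{1-i_m}$. By the Borel–Cantelli lemma, it holds almost surely for all large $m$. Hence $x(t)$ diverges almost surely on $P_I$.

*Comparison of moduli.* Put $e_i=b_i\theta_i$, so that $e_i\downarrow0$. We claim that every $\omega\in\Omega$ satisfies

$$\omega(e_i)<b_i\quad\text{for all large }i. \tag{13}$$

Otherwise, let $I$ list the infinitely many $i\ge1$ with $\omega(e_i)\ge b_i$. For $l\ge2$ and $e_{i_l}\le\varepsilon\le e_{i_{l-1}}$, monotonicity and concavity of $\omega$ give

$$b_{i_l}\le\omega(\varepsilon),\qquad\frac{\varepsilon}{\theta_{i_{l-1}}}=\frac{\varepsilon}{e_{i_{l-1}}}\,b_{i_{l-1}}\le\frac{\varepsilon}{e_{i_{l-1}}}\,\omega(e_{i_{l-1}})\le\omega(\varepsilon).$$

By (11), $\omega_{P_I}\le5\omega$ near $0$. Thus $P_I\in\mathcal P(\omega)$, although the method diverges on it. This contradicts (i) and proves (13).

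Finally, define the modulus

$$\bar\omega(\varepsilon)=\sum_{i\ge1}b_i\min\{1,\varepsilon/e_i\}.$$

For large $i$ and $e_{i+1}\le\varepsilon\le e_i$, inequality (13) gives $\omega(\varepsilon)<4b_{i+1}\le4\bar\omega(\varepsilon)$. This proves (ii).

The set of all moduli violates (ii), because $\sqrt{\bar\omega}$ is a modulus that is not $O(\bar\omega)$. The last assertion follows. □

When the solution set may be unbounded, even the optimal value cannot be found in the limit.

**Theorem 5.2** *Let $n\ge3$. For every method there is a solvable problem with a linear objective on which, with positive probability, $f(x(t))$ does not converge to $f^*$.*

*Consequently, no method guarantees $\operatorname{dist}(x(t),S)\to0$ on all solvable problems. Nor does any method guarantee, on all solvable problems, bounded outputs whose cluster points are all optimal.*

*Proof* Suppose that some method has $f(x(t))\to f^*$ almost surely on every solvable problem with $f(y)=y_2$. Take $c_0$ from Lemma 5.1, and put $\theta_0=1$. For $m=1,2,\dots,\infty$, define

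$$c^m(y)=\max\Big\{c_0(y),\ -y_1,\ -1-y_2,\ \sup_{1\le l\le m}\theta_{l-1}\big(-y_2-4^{-l}y_1\big)\Big\},$$

with the weights chosen recursively as follows.

For finite $m$, the optimal value is $-1$, attained at a point with $y_1=4^m$. Choose $T_m\ge m$ such that $x_2(T_m)\le-1/2$ on this problem with probability at least $1-2^{-m}$. Then choose a positive rational $\theta_m\le\theta_{m-1}$ by Lemma 5.1, with $T=T_m$ and $p=2^{-m}$.

For $m=\infty$, the feasible set is $\{y:y_1\ge0,\ y_2\ge0,\ y_3=\zeta\}$. Its optimal value is $0$ and is attained. However, Lemma 5.1 and the Borel–Cantelli lemma show that, almost surely, $x_2(T_m)\le-1/2$ on this problem for all large $m$. This is a contradiction.

Since $f$ is linear, either guarantee in the second assertion would imply $f(x(t))\to f^*$. □

The counterexamples use three dimensions and a feasible set with empty interior. Both features are necessary. The method in the next proof serves only to establish this fact.

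**Theorem 5.3** *There is a deterministic method that is convergent on every solvable problem for which $n\le2$ or $F$ has nonempty interior.*

*Proof* For $k=1,2,\dots$, query all points of the grid

$$\Gamma_k=(x^0+k^{-2}\mathbb Z^n)\cap U_k.$$

Let $F_k$ be the set of points of $U_k$ at which all the resulting linearizations of $c$ are nonpositive. Then $F_k$ is compact and convex, and

$$F\cap U_k\subseteq F_k,\qquad F_k\cap\Gamma_k\subseteq F.$$

If $F_k\ne\emptyset$, output a point $z^k\in F_k$ that minimizes $f_k$ on $F_k$ to within $k^{-2}$. The cutting-plane method finds one in finitely many calls, by the argument of Lemma 2.1.

Let $v^k$ be the point of $[x^*,z^k]$ at distance $\min\{1,\|z^k-x^*\|\}$ from $x^*$. It suffices to prove $v^k\to x^*$. Suppose instead that $v^k\to\bar v\ne x^*$ along a subsequence, and work along that subsequence. For large $k$ we have $x^*,v^k\in F_k$. The linearization at a grid point nearest to $v^k$ gives $c(v^k)\le O(k^{-2})$, so $\bar v\in F$.

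Put $m^k=(x^*+v^k)/2\in F_k$. By convexity, $f_k(m^k)\le f_k(x^*)+k^{-2}$. We claim that

$$\operatorname{dist}(m^k,F)=O(k^{-2}). \tag{14}$$

Suppose first that $F$ contains a ball with center $u$ and radius $r$. Put $\lambda=\sqrt n\,k^{-2}/r$. For large $k$, the set $F_k$ contains the ball with center $(1-\lambda)m^k+\lambda u$ and radius $\lambda r$. That ball contains a grid point, which is feasible and lies within $O(k^{-2})$ of $m^k$.

Otherwise $n\le2$ and $F$ has empty interior. Since $F$ contains two points, $n=2$ and $F$ lies in the line $\Lambda$ through $x^*$ and $\bar v$. For large $k$, the triangle with vertices $x^*,\bar v,v^k$ lies in $F_k$. Its interior contains no grid point, because such a point would be feasible and off $\Lambda$. Hence its inradius is $O(k^{-2})$.

The triangle has perimeter at most $4$, so its inradius is at least $\|\bar v-x^*\|\operatorname{dist}(v^k,\Lambda)/4$. Therefore $\operatorname{dist}(m^k,\Lambda)=O(k^{-2})$. As $m^k$ tends to the midpoint of $[x^*,\bar v]\subseteq F$, its projection on $\Lambda$ is eventually feasible. This proves (14).

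Let $w^k$ be the projection of $m^k$ on $F$. By (14) and local Lipschitz continuity,

$$f(w^k)+\frac1k\|w^k-x^0\|^2\le f^*+\frac{(r^*)^2}k+O(k^{-2}).$$

Since $f(w^k)\ge f^*$, implication (8) gives $w^k\to x^*$. But $w^k\to(x^*+\bar v)/2\ne x^*$, a contradiction. □

## 6 Conclusions

We have given an infeasible quasi-Newton bundle method whose cluster points are optimal for every convex program with finite-valued data, and which has a cluster point exactly when the program is solvable. The Slater condition, the lower bounds on the functions, and the bounds on the quasi-Newton matrices are all unnecessary for this conclusion.

Convergence of the whole sequence holds under a prescribed modulus of sensitivity. In dimension at least three, the families of moduli that the algorithm can cover are exactly those that any first-order method can cover. A method that converges on all solvable problems exists if and only if $n\le2$. These results concern convergence in the limit with an exact oracle, and the efficiency of particular quasi-Newton updates within the scheme remains to be studied.
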